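# Extendability of PDAGs on Hereditary Graph Classes: A Dichotomy and Tight Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Wienöbst, Bannach, and Liśkiewicz showed that finding a consistent DAG extension of a partially directed acyclic graph (PDAG) requires essentially cubic time for combinatorial algorithms under the Strong Triangle Conjecture, while linear time suffices for skeletons of bounded degeneracy. We determine how far restrictions on the skeleton can help. Under the same conjecture, a hereditary class of skeletons admits a truly subcubic combinatorial algorithm if, and only if, it excludes some split graph and some co-bipartite graph. No uniform speed-up is possible on the easy side: under the conjecture for bounded-error algorithms, every real number between 2 and 3 is the optimal combinatorial exponent of some hereditary class. For recognizing maximally oriented PDAGs, and for closing extendable PDAGs under Meek's rules, there are no such intermediate exponents. Both problems take linear time on classes of bounded clique number and are as hard as triangle detection on all other hereditary classes.

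## 1 INTRODUCTION

Causal discovery methods often return a graph in which only some edges are directed. Such a PDAG has a causal interpretation if its remaining edges can be oriented without creating a directed cycle or a new v-structure. Computing this *consistent extension* is a standard step in structure learning.

Verma and Pearl [1992] gave the first algorithm for the task. Dor and Tarsi [1992] gave one that runs in time $O(n^4)$ on graphs with $n$ vertices and $m$ edges, and they conjectured that linear time is possible. Wienöbst, Bannach, and Liśkiewicz [2021], cited as WBL below, achieved time $O(dm)\subseteq O(n^3)$, where $d$ is the degeneracy of the skeleton. They also proved that the exponent 3 is optimal for combinatorial algorithms under the Strong Triangle Conjecture (STC). Luttermann et al. [2023] later found a simpler cubic algorithm.

WBL list classes of skeletons, such as planar graphs, on which their lower bound does not apply. All of these are sparse, and their results do not settle the complexity on bipartite, chordal, or comparability graphs. We classify *all* hereditary classes, that is, all classes closed under vertex deletion.

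- **Two minimal hard classes.** Extension is as hard as triangle detection on split skeletons and on co-bipartite skeletons. In particular, a chordal skeleton does not help. Every hereditary class that contains neither of these two classes admits a deterministic combinatorial algorithm with running time $O(n^{3-\varepsilon})$ for some $\varepsilon>0$.
- **Tight intermediate bounds.** If the vertices of any clique have $O(k^h)$ distinct neighborhoods in any set of $k$ vertices, where $h>1$, then time $O(n^{3-1/h})$ suffices. Under STC, this exponent is optimal for combinatorial algorithms for every real $h>1$.
- **Clique number instead of degeneracy.** Extension, recognition of maximally oriented PDAGs, and maximal orientation of extendable PDAGs all take time $O(n+\kappa m)$, where $\kappa\le d+1$ is the clique number of the skeleton. So the conjecture of Dor and Tarsi holds on every subgraph-closed class other than the class of all graphs. The last two problems are as hard as triangle detection on every hereditary class with unbounded $\kappa$.

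**Table 1:** Complexity on hereditary classes of skeletons. Lower bounds are for combinatorial algorithms under STC. Bounds marked † are due to WBL.

| Problem | Class | Upper bound | Lower bound | Source |
|---|---|---|---|---|
| Extension | contains all split or all co-bipartite graphs | $O(n^3)$ † | $n^{3-o(1)}$ | Thm. 3.2 |
| | any other class | $O(n^{3-\varepsilon})$ | | Thm. 5.2 |
| | $\mathcal S(h,\gamma)$ (Def. 2.2), $h>1$, $\gamma$ large | $O(n^{3-1/h})$ | $n^{3-1/h-o(1)}$ | Thms. 3.4, 4.4 |
| | bounded $\kappa$ | $O(n+m)$ | | Thm. 4.3 |
| Recognition; maximal orientation of extendable PDAGs | unbounded $\kappa$ | $O(n^3)$ † | $n^{3-o(1)}$ | Cor. 6.3 |
| | bounded $\kappa$ | $O(n+m)$ | | Cor. 6.3 |

The closest work outside causality concerns triangle detection and matrix-vector products on structured inputs. Abboud et al. [2025] began to classify the forbidden subgraphs that make combinatorial triangle detection subcubic. Anand et al. [2025] showed that, after randomized preprocessing, a matrix of VC-dimension $h$ can be multiplied by a vector in time $\tilde O(n^{2-1/h})$. Abboud et al. [2026] used this to detect triangles in graphs that exclude an induced bipartite graph. They also proved conditional lower bounds by *filtering* an instance into structured ones, including a tight bound for matrix-vector products with shatter function $O(k^h)$ and integer $h$. Our Theorem 3.4 is a filtering reduction in their sense.

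These algorithms do not apply directly here. Our easy classes can have unbounded VC-dimension, since only the vertices within a clique need to have simple neighborhoods, and the relevant cliques are not known in advance. The main new step is Lemma 4.2. It gives an order for the tests in the Dor–Tarsi algorithm under which the work at each vertex pair is automatically confined to two cliques.

Sec. 2 fixes notation. Sec. 3 proves the lower bounds, and Sec. 4 gives the algorithms that match them. Sec. 5 derives the dichotomy, and Sec. 6 treats recognition and maximal orientation.

## 2 PRELIMINARIES

In a *partially directed graph* $G$, two vertices are joined by at most one edge, which is undirected ($a-b$) or an arc ($a\to b$). In the first case $a$ and $b$ are *siblings*. In the second, $a$ is a *parent* of $b$ and $b$ is a *child* of $a$. We write $a\sim b$ if there is any edge between them. This relation defines the *skeleton*. The neighborhoods $N(v)$ and $N[v]=N(v)\cup\{v\}$, cliques, and the clique number $\kappa$ always refer to the skeleton.

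A *PDAG* is a partially directed graph without a directed cycle. A *v-structure* is a triple $a\to b\leftarrow c$ with $a\not\sim c$. An *extension* of $G$ is a DAG that arises by orienting the undirected edges and has the same v-structures as $G$. If one exists, $G$ is *extendable*. A PDAG is an *MPDAG* if none of the following rules of Meek [1995] applies.

- **R1:** If $a\to b-c$ and $a\not\sim c$, orient $b\to c$.
- **R2:** If $a\to b\to c$ and $a-c$, orient $a\to c$.
- **R3:** If $b,c,x$ are siblings of $a$, with $b\to c\leftarrow x$ and $b\not\sim x$, orient $a\to c$.
- **R4:** If $b,c,x$ are siblings of $a$, with $x\to c\to b$ and $b\not\sim x$, orient $a\to b$.

We study three problems from WBL.

- **PDAG-EXT:** Given a PDAG, output an extension or report that there is none.
- **MPDAG-REC:** Decide whether a partially directed graph is an MPDAG.
- **MAXIMALLY-ORIENT:** Given an *extendable* PDAG, compute its closure under R1–R4.

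A problem *on a class* $\mathcal C$ is its restriction to inputs whose skeleton lies in $\mathcal C$. A graph is *split* if its vertices can be partitioned into a clique and an independent set. It is *co-bipartite* if they can be partitioned into two cliques.

A vertex $b$ is a *potential-sink* if it has no child and $N(b)\subseteq N[c]$ for each sibling $c$ of $b$.

**Fact 2.1** (Dor and Tarsi [1992]; see WBL, Sec. 4). *Every nonempty induced subgraph of an extendable graph has a potential-sink. Conversely, suppose the vertices can be deleted one at a time so that each is a potential-sink of the current graph. Then directing each undirected edge towards the endpoint deleted first gives an extension.*

Our bounds depend on the following variant of the shatter function.

**Definition 2.2.** *The* clique shatter function *of an undirected graph $H$ is*
$$\pi_H(k)=\max_{Q,X}\big|\{N[c]\cap X : c\in Q\}\big|,$$
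*where $Q$ ranges over cliques and $X$ over sets of at most $k$ vertices. The class $\mathcal S(h,\gamma)$ consists of the graphs with $\pi_H(k)\le\gamma k^h$ for all $k\ge1$.*

Clearly $\pi_H(k)\le\kappa$, and $\mathcal S(h,\gamma)$ is hereditary.

We work on a word RAM with $O(\log n)$-bit words. Tables of polynomial size, such as the adjacency matrix, are initialized lazily at constant cost per access [Aho et al., 1974, Exercise 2.12]. Using search trees instead would cost a logarithmic factor. As usual, *combinatorial* is an informal term that excludes fast matrix multiplication. Our algorithms use only lists, sorting, and table lookups.

## 3 LOWER BOUNDS FOR RESTRICTED SKELETONS

TRIANGLE asks whether an undirected graph contains a triangle. Let $\omega$ be the exponent of matrix multiplication.

**Conjecture 1** (STC; see WBL and Vassilevska Williams and Williams [2018]). *For no $\varepsilon>0$ can TRIANGLE be solved in time $O(n^{\omega-\varepsilon})$, or by a combinatorial algorithm in time $O(n^{3-\varepsilon})$.*

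We understand the conjecture to cover randomized algorithms with error probability at most $1/3$. Our reductions are deterministic, except for non-integer $h$ in Theorem 3.4.

By taking three copies of the vertex set, we may assume that the TRIANGLE instance $T$ is tripartite, with parts $V_1,V_2,V_3$ of size $n$. In this section, $a\in V_1$, $b\in V_2$, and $c\in V_3$.

The following construction adapts Theorem 3.3 of WBL. The vertex $z$ and the complementation between $V_1$ and $V_3$ are theirs. We move the information about $V_2\times V_3$ from the skeleton into the edge types, and we leave two parts of the skeleton free.

The graph $G(T)$ has vertex set $\{z\}\cup V_1\cup V_2\cup V_3$ and the following skeleton:

1. $V_3$ is a clique and is completely joined to $V_2\cup\{z\}$.
2. $z$ has no neighbor in $V_2$.
3. $a\sim b$ iff $ab\in E(T)$, and $a\sim c$ iff $ac\notin E(T)$.
4. The graphs induced on $V_1\cup\{z\}$ and on $V_2$ are arbitrary.

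Order the vertices linearly so that $z<V_1<V_3<V_2$. The edge between $b$ and $c$ is undirected if $bc\in E(T)$. Every other edge points forward in the order, so $G(T)$ is a PDAG.

**Lemma 3.1.** *For every choice in item 4, $G(T)$ is extendable if, and only if, $T$ has no triangle.*

*Proof.* Orienting an undirected edge as $b\to c$ creates the new v-structure $z\to c\leftarrow b$. So the only candidate for an extension is the DAG in which every edge points forward.

A new v-structure in this DAG consists of a newly oriented arc $c\to b$ and another parent of $b$ that is not adjacent to $c$. All non-neighbors of $c$ lie in $V_1$. Hence the new v-structures are exactly the triples $a\to b\leftarrow c$ with $ab,bc,ac\in E(T)$. □

**Theorem 3.2.** *TRIANGLE reduces in time $O(n^2)$ to an instance of PDAG-EXT with $3n+1$ vertices and a split skeleton. The same holds with a co-bipartite skeleton.*

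*Proof.* Make $V_2$ a clique, so that $V_2\cup V_3$ is a clique. Make $V_1\cup\{z\}$ independent for the first claim and a clique for the second. Apply Lemma 3.1. □

To obtain hard instances in $\mathcal S(h,\gamma)$, we distribute the edges between $V_1$ and $V_3$ over many instances. Call a coloring of $V_3\times V_1$ *$(h,\beta)$-sparse* if the following holds for every color $i$ and every nonempty $X\subseteq V_1$: at most $\beta|X|^h$ vertices $c$ have more than $h$ pairs of color $i$ in $\{c\}\times X$.

**Lemma 3.3.** *For every real $h>1$ there is a constant $\beta$ such that an $(h,\beta)$-sparse coloring with $O(n^{1/h})$ colors can be generated in time $\tilde O(n^2)$, with failure probability $o(1)$. For integer $h$, this can be done deterministically.*

*Proof.* Put $r=\lfloor h\rfloor+1$ and $\beta=8h/(r-h)$, so that $\beta>e^2$. Give each pair one of $q=\lceil n^{1/h}\rceil$ colors, independently and uniformly.

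Fix a color and a set $X$ of size $k$. If $k\ge n^{1/h}$, the condition is trivial. Otherwise let $x=kn^{-1/h}<1$. A given $c$ has at least $r$ pairs of this color in $\{c\}\times X$ with probability at most $(k/q)^r\le x^r$. These events are independent for distinct $c$.

Let $y=\lceil\beta k^h\rceil$. Since $nx^r=k^hx^{r-h}$, the probability that at least $y$ of the events occur is at most
$$\binom ny x^{ry}\le\Big(\frac{e\,n\,x^r}{y}\Big)^y\le\Big(\frac{x^{r-h}}{e}\Big)^{\beta k^h}.$$

If $k\le n^{1/(2h)}$, then $x\le n^{-1/(2h)}$, and this is at most $n^{-4k}$ by the choice of $\beta$. If $k>n^{1/(2h)}$, then $k^{h-1}\ge\ln n$ for large $n$, and it is at most $e^{-\beta k\ln n}\le n^{-4k}$. A union bound over at most $n$ colors and at most $n^k$ sets of each size $k$ gives failure probability $O(n^{-2})$.

For integer $h$, choose a prime $q\ge n^{1/h}$ with $q=O(n^{1/h})$, and identify each of $V_1$ and $V_3$ with a subset of $\mathbb F_{q^h}$. This field has $O(n)$ elements and can be constructed by brute force within the time bound. Color $(c,a)$ by the norm of $a+c$ over $\mathbb F_q$.

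Kollár et al. [1996] proved that, for distinct $a_1,\dots,a_h$, at most $h!$ elements $c$ give all sums $a_j+c$ norm 1. Scaling gives the same bound for every nonzero norm, and the case of norm 0 is trivial. So at most $h!\binom kh\le k^h$ vertices $c$ have $h$ or more pairs of a given color in $\{c\}\times X$. □

**Theorem 3.4.** *For every real $h>1$ there is a constant $\gamma$ such that, under STC, no combinatorial algorithm solves PDAG-EXT on $\mathcal S(h,\gamma)$ in time $O(n^{3-1/h-\varepsilon})$ for any $\varepsilon>0$.*

*Proof.* Take a coloring from Lemma 3.3. For each color $i$, obtain $T_i$ from $T$ by deleting the edges between $V_1$ and $V_3$ that have another color. Then $T$ has a triangle iff some $T_i$ has one. Build $G(T_i)$ with both $V_1\cup\{z\}$ and $V_2$ independent.

Suppose the coloring is $(h,\beta)$-sparse. Let $Q$ be a clique of $G(T_i)$, and let $X$ be a set of at most $k$ vertices. At most two vertices of $Q$ lie outside $V_3$. For $c\in V_3$, the set $N[c]\cap X$ is determined by
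$$X\setminus N[c]=\{a\in X\cap V_1: ac\in E(T_i)\}.$$
This set has more than $h$ elements for at most $\beta k^h$ vertices $c$. For the remaining vertices it takes at most $(k+1)^{\lfloor h\rfloor}\le 2^hk^h$ values. So the skeleton lies in $\mathcal S(h,\gamma)$ with $\gamma=\beta+2^h+2$.

Run the supposed algorithm on each of the $O(n^{1/h})$ instances, and stop it if it exceeds its time bound. If it is randomized, take the majority of $O(\log n)$ runs. By Lemma 3.1, this decides TRIANGLE with bounded error in time $\tilde O(n^{2+1/h}+n^{3-\varepsilon})$. As $h>1$, this contradicts STC. □

For the other two problems, complete skeletons are already hard. The construction is the familiar three-layer encoding of a Boolean product in a transitive closure [Fischer and Meyer, 1971]. The instances that WBL use for these problems need not be extendable, whereas ours always are.

**Proposition 3.5.** *TRIANGLE reduces in time $O(n^2)$ to MPDAG-REC, and to MAXIMALLY-ORIENT, on extendable PDAGs with skeleton $K_{3n}$.*

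*Proof.* Insert $a\to b$ if $ab\in E(T)$, insert $b\to c$ if $bc\in E(T)$, and insert $a\to c$ if $ac\notin E(T)$. Join all other pairs by undirected edges. Every linear order with $V_1<V_2<V_3$ gives an extension.

Rules R1, R3, and R4 require a non-adjacent pair, so they never apply. Rule R2 applies exactly to the triangles of $T$. Thus the graph is an MPDAG, or equivalently equals its own closure, iff $T$ has no triangle. □

## 4 EXTENDING PDAGS BY ORDERED SCANS

Let the vertices be $1,\dots,n$, and sort all adjacency lists in linear time. We delete potential-sinks as in Fact 2.1 and call a vertex *live* until it is deleted. Neighborhoods and cliques refer to the original graph.

Each vertex $b$ has its own process, which pauses when it finds a reason why $b$ cannot yet be deleted. The idea of resuming an interrupted test was suggested by Luttermann et al. [2023]. Our running times come from the order of the tests.

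> **Process of $b$**
> 1. For each child of $b$, wait until it is deleted.
> 2. For each sibling $c$ of $b$ in increasing order: if $c$ is live, run Scan$(c,\{c+1,\dots,n\})$.
> 3. For each sibling $c$ of $b$ in increasing order: if $c$ is live, run Scan$(c,\{1,\dots,c-1\})$.
> 4. Delete $b$.
>
> **Scan$(c,J)$.** Go through the vertices $a\in J\cap N(b)$ in increasing order. If $a$ is live and $a\notin N[c]$, wait until $a$ or $c$ is deleted. If $c$ is no longer live on resumption, abort the scan.

One process runs at a time, until it waits or ends. A waiting process leaves a note at the one or two vertices it waits for. Deleting a vertex puts the owners of its notes into a queue of runnable processes, where notes from earlier waits are ignored. Each wait therefore costs $O(1)$. The algorithm stops when no process can run.

Fix $b$. We say that a sibling $c$ *clears* a position $a\in J$ when its scan gets past $a$ without being aborted. This includes positions that the scan skips. The analysis uses three properties of a scan:

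- **(S1)** It clears the positions of $J$ in increasing order, and it is aborted only if $c$ has been deleted.
- **(S2)** When $c$ clears $a$, either $a\in N[c]$ or $a$ is not a live neighbor of $b$.
- **(S3)** It waits only while $c$ and some $a\in N(b)\setminus N[c]$ are both live.

**Lemma 4.1.** *If the scans satisfy (S1)–(S3), the algorithm deletes all vertices if, and only if, $G$ is extendable. In that case the deletion order yields an extension.*

*Proof.* Suppose $b$ reaches step 4. Then it has no live child. By (S1), every live sibling $c$ has cleared all positions other than $c$. By (S2), all live neighbors of $b$ then lie in $N[c]$. So $b$ is a potential-sink of the current graph.

Suppose the algorithm stops with live vertices left. Each of them waits for a live child or for a pair as in (S3). So the live vertices induce a subgraph without a potential-sink. Both directions now follow from Fact 2.1. □

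The siblings of $b$ may be far from forming a clique, and many scans may be aborted after doing much work. The next lemma accounts for aborted scans as well.

**Lemma 4.2** (Two cliques). *Suppose the scans satisfy (S1) and (S2). For all vertices $a$ and $b$, the siblings that clear $a$ in the process of $b$ can be covered by two cliques.*

*Proof.* By (S2), if $c$ clears another sibling $c'$ of $b$ and $c'$ is still live afterwards, then $c\sim c'$.

Let $c<c'<a$ be siblings that both clear $a$. They do so in step 2. By (S1), $c$ cleared $c'$ on its way to $a$. The scan of $c'$ started later, and $c'$ was live at that time. So $c\sim c'$.

Let $a<c<c'$ be siblings that both clear $a$. They do so in step 3, so both were live at the end of step 2. Hence the scan of $c$ in step 2 was completed, and it cleared $c'$. Again $c\sim c'$. □

**Theorem 4.3.** *PDAG-EXT can be solved deterministically in time $O(n+\kappa m)$.*

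*Proof.* Each constant-time step of a scan either clears a neighbor of $b$ or ends the scan. By Lemma 4.2, each neighbor is cleared at most $2\kappa$ times. There are at most $2|N(b)|$ scans. So the process of $b$ costs $O(1+\kappa|N(b)|)$. □

When cliques are large, we avoid repeating work for siblings whose neighborhoods agree on an interval.

**Theorem 4.4.** *There is a deterministic combinatorial algorithm that solves PDAG-EXT for an input with skeleton $H$ in time*
$$O\Big(m\log n+n^2\sum_{j=0}^{\lfloor\log_2 n\rfloor}\frac{\pi_H(2^j)}{2^j}\Big).$$
*On $\mathcal S(h,\gamma)$ with fixed $h>1$ and $\gamma$, this is $O(\kappa^{1-1/h}n^2+m\log n)\subseteq O(n^{3-1/h})$. The algorithm does not need to know $h$ or $\gamma$.*

*Proof.* A *block* is an interval $\{i2^j+1,\dots,(i+1)2^j\}$ contained in $\{1,\dots,n\}$. There are at most $n/2^j$ blocks of length $2^j$, and every interval is a disjoint union of $O(\log n)$ blocks.

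*Names.* For each block $I$ and vertex $c$, we compute a number $\mathrm{name}_I(c)\le n$. Two vertices receive the same name iff their closed neighborhoods agree on $I$. We use the doubling method of Karp et al. [1972]. For a singleton block, one adjacency test gives the name. For a longer block, radix sort the vertices by their pairs of names on the two halves. This costs $O(n)$ per block and $O(n^2)$ in total.

*Scans.* The process of $b$ keeps its own set of *marks*, which is initially empty. Scan$(c,J)$ splits $J$ into $O(\log n)$ blocks and calls the following routine on them from left to right.

> **Visit$(c,I)$**
> 1. If $(I,\mathrm{name}_I(c))$ is marked, return.
> 2. If $I=\{a\}$ and $a$ is a live vertex of $N(b)\setminus N[c]$, wait until $a$ or $c$ is deleted. If $c$ is no longer live on resumption, abort the entire scan.
> 3. If $|I|>1$, visit the left half of $I$ and then the right half.
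> 4. Mark $(I,\mathrm{name}_I(c))$.

By induction over the calls, a mark $(I,\mathrm{name}_I(c))$ is set only when all live neighbors of $b$ in $I$ belong to $N[c]$. This statement depends on $c$ only through its name, and it remains true under further deletions. So a call that returns in line 1 may treat all of $I$ as cleared. Properties (S1)–(S3) hold, and Lemmas 4.1 and 4.2 apply.

*Running time.* A sibling that sets a mark for $I$ has cleared $\min I$. By Lemma 4.2, all such siblings lie in two cliques. Therefore the process of $b$ sets at most $2\pi_H(|I|)$ marks for $I$.

There are three kinds of calls:

- A call that reaches line 4 sets a new mark.
- Each scan has $O(\log n)$ aborted calls, namely those on the recursion stack when it is aborted.
- A call that returns in line 1 is one of the $O(\log n)$ top-level calls of a scan, or a child of a call of the first two kinds.

The process of $b$ thus costs
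$$O\Big(|N(b)|\log n+\sum_j\frac{n}{2^j}\,\pi_H(2^j)\Big).$$
Summing over $b$ proves the first bound.

On $\mathcal S(h,\gamma)$ we have $\pi_H(2^j)/2^j\le\min\{\gamma2^{j(h-1)},\,\kappa/2^j\}$. Use the first estimate for $2^j\le\kappa^{1/h}$ and the second for larger $j$. Both geometric series sum to $O(\kappa^{1-1/h})$. □

## 5 A CHARACTERIZATION OF THE HARD CLASSES

It remains to show that excluding the two hard classes forces a polynomial clique shatter function. We use a Ramsey argument of the kind known for hereditary classes of bounded VC-dimension [Bousquet et al., 2015]. In that setting bipartite graphs form a third obstruction. Here they do not, because the neighborhoods come from a clique.

**Lemma 5.1.** *Let $F_1$ be a split graph and $F_2$ a co-bipartite graph, each with at most $f$ vertices, and put $h=16^f$. Every graph $H$ with no induced copy of $F_1$ or $F_2$ lies in $\mathcal S(h,2^h)$.*

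*Proof.* Let $Q$ be a clique. Suppose that a set $X$ of $h$ vertices is *shattered*, meaning that each of its subsets equals $N[c]\cap X$ for some $c\in Q$. Every such intersection contains $Q\cap X$, and one of them is empty. Hence $Q\cap X=\emptyset$.

By Ramsey's theorem, $X$ contains a set $Y$ of $2f$ vertices that is independent or a clique. Put $F=F_1$ in the first case and $F=F_2$ in the second. Then $V(F)$ can be partitioned into a clique $K$ and a set $Y'$ of the same kind as $Y$. Identify $Y'$ with a subset of $Y$, and choose distinct vertices $t_u\in Y\setminus Y'$ for $u\in K$.

As $X$ is shattered, there are vertices $c_u\in Q$ with
$$N[c_u]\cap Y=(N_F(u)\cap Y')\cup\{t_u\}.$$
They are distinct because the $t_u$ are distinct. Together with $Y'$ they induce $F$, which is a contradiction.

So no set of size $h$ is shattered. By the Sauer–Shelah lemma [Sauer, 1972; Shelah, 1972], a family that shatters no set of size $h$ has at most $\sum_{i<h}\binom ki$ distinct intersections with any set of size $k$. This is at most $(k+1)^h\le2^hk^h$. □

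**Theorem 5.2** (Dichotomy). *Let $\mathcal C$ be a hereditary class.*

1. *Suppose $\mathcal C$ contains all split graphs or all co-bipartite graphs. Under STC, for every $\varepsilon>0$, PDAG-EXT on $\mathcal C$ has no $O(n^{\omega-\varepsilon})$ algorithm and no combinatorial $O(n^{3-\varepsilon})$ algorithm.*
2. *Otherwise, PDAG-EXT on $\mathcal C$ has a deterministic combinatorial $O(n^{3-\varepsilon})$ algorithm for some $\varepsilon>0$ that depends on $\mathcal C$.*

*Proof.* Part 1 follows from Theorem 3.2. In part 2, some split graph and some co-bipartite graph lie outside $\mathcal C$. Since $\mathcal C$ is hereditary, no member contains either as an induced subgraph. Apply Lemma 5.1 and Theorem 4.4. □

The 4-cycle is co-bipartite but not split, and three isolated vertices form a graph that is split but not co-bipartite. So every proper hereditary subclass of either hard class falls under part 2. Both hard classes are therefore minimal.

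**Corollary 5.3.** *For every real $\tau\in(2,3)$ there is a hereditary class on which PDAG-EXT has a deterministic combinatorial $O(n^\tau)$ algorithm but, under STC, no combinatorial $O(n^{\tau-\varepsilon})$ algorithm for any $\varepsilon>0$.*

*Proof.* Apply Theorems 3.4 and 4.4 with $h=1/(3-\tau)$. □

**Table 2:** PDAG-EXT on some classes of unbounded degeneracy. Lower bounds are for combinatorial algorithms under STC.

| Skeleton class | Time | Reason |
|---|---|---|
| bipartite; $K_t$-free for fixed $t$ | $O(n+m)$ | bounded $\kappa$ |
| strongly chordal | $O(n^{3-\varepsilon})$ | excludes the 3-sun and $C_4$ |
| comparability | $O(n^{3-\varepsilon})$ | excludes the 3-sun and $\overline{C_6}$ |
| chordal; perfect | $n^{3-o(1)}$ required | contains all split graphs |
| claw-free; co-comparability | $n^{3-o(1)}$ required | contains all co-bipartite graphs |

## 6 APPLICATION TO RECOGNITION AND MAXIMAL ORIENTATIONS

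WBL solve MPDAG-REC in time $O(\Delta m)$, where $\Delta$ is the maximum degree, and MAXIMALLY-ORIENT in time $O(dm)$. We replace both parameters by $\kappa$. This shows that the complete graphs of Proposition 3.5 are the only obstruction.

**Theorem 6.1.** *MPDAG-REC can be solved in time $O(n+\kappa m)$.*

*Proof.* Call a parent of $v$ *inner* if a path of undirected edges joins it to $v$, and *outer* otherwise. Every MPDAG has two properties:

- **(a)** Siblings have the same outer parents.
- **(b)** The inner parents of each vertex form a clique.

For (a), let $x$ be an outer parent of $b$, and let $b-c$. Then $x\sim c$, since R1 does not apply. The edge is not undirected, because $x$ is outer. It is not $c\to x$, since R2 does not apply. So $x\to c$. Property (b) is Lemma 5.2 of WBL, which states that no v-structure of an MPDAG lies within the vertex set of one undirected component.

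We first test acyclicity. We test (a) in linear time by comparing each vertex's sorted list of outer parents with that of a fixed vertex in its component. We test (b) by comparing each inner parent of a vertex with the preceding ones, rejecting at the first non-adjacent pair. The preceding ones form a clique, so this costs $O(\kappa)$ per arc.

If all tests succeed, each vertex has fewer than $\kappa$ inner parents. Rule R3 cannot apply, by (b).

In R1, the vertex $a$ must be an inner parent of $b$, since otherwise (a) gives $a\to c$. In R2, the vertex $b$ must be an inner parent of $c$, since otherwise (a) gives $b\to a$. So both rules can be tested in time $O(\kappa)$ per undirected edge. We reject if either applies.

For R4 we split the test as in Theorem 6.1 of WBL. Flag an arc $c\to b$ if $c$ is an inner parent of $b$ and some inner parent $x$ of $c$ is not adjacent to $b$. Then search for an undirected edge $a-b$ and a flagged arc $c\to b$ with $a-c$. Both steps take time $O(\kappa m)$.

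If R4 applies, its four vertices lie in one undirected component, so the search succeeds. Conversely, suppose the search succeeds. Then $x\sim a$, since R1 does not apply to $x\to c-a$. The arc $a\to x$ would trigger R2 on $a\to x\to c$. The arc $x\to a$ would trigger R1 on $x\to a-b$. Hence $a-x$, and R4 applies. □

**Theorem 6.2.** *For extendable PDAGs, MAXIMALLY-ORIENT can be solved in time $O(n+\kappa m)$.*

*Proof.* We follow the route of WBL (Sec. 7), which rests on three published results:

- The closure of an extendable PDAG directs exactly those edges that have the same direction in all extensions [Meek, 1995].
- The DAGs with the same skeleton and v-structures as a DAG $D$ are represented by its *CPDAG*. The undirected components of the CPDAG are induced chordal subgraphs. The represented DAGs arise by independently giving each component an acyclic orientation without v-structures [Andersson et al., 1997].
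- The CPDAG can be computed from $D$ in linear time [Chickering, 1995].

Compute an extension $D$ of $G$ by Theorem 4.3, and then its CPDAG. The extensions of $G$ are the represented DAGs that contain all arcs of $G$. They all contain the arcs of the CPDAG. Their restrictions to an undirected component $U$ are exactly the extensions of $G[U]$.

It thus suffices to close each $G[U]$ separately. Its skeleton is chordal and therefore has degeneracy less than $\kappa$. The $O(dm)$ algorithm of WBL (Theorem 7.1) handles all components in total time $O(n+\kappa m)$. □

**Corollary 6.3.** *Let $\mathcal C$ be a hereditary class. If its clique number is bounded, then MPDAG-REC, and MAXIMALLY-ORIENT for extendable inputs, take linear time on $\mathcal C$. Otherwise, under STC, neither problem has an $O(n^{\omega-\varepsilon})$ algorithm or a combinatorial $O(n^{3-\varepsilon})$ algorithm on $\mathcal C$ for any $\varepsilon>0$.*

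*Proof.* The first claim follows from Theorems 6.1 and 6.2. A hereditary class of unbounded clique number contains all complete graphs, so Proposition 3.5 gives the second. □

## 7 CONCLUSIONS

Under STC, the cubic combinatorial lower bound for PDAG extension holds on a hereditary class of skeletons exactly when the class contains all split graphs or all co-bipartite graphs. A single deterministic algorithm is truly subcubic on every other hereditary class, and under STC its exponent is the best combinatorial one on the classes of Theorem 3.4. For recognition and for maximal orientation of extendable PDAGs, the clique number alone separates linear time from triangle-hardness.

Two questions remain open. We have not determined the exact exponent of extension for individual classes such as comparability graphs, where Lemma 5.1 gives only a very small saving. We also have no characterization of the hereditary classes with unbounded clique number on which extension takes linear time.
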